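\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zm}{Z^{\max}}
\newcommand{\zs}{z^\star}

\title{Population Size and Lifetime of Average Crossing Random Walks under the Pac-Man Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In random walk (RW) learning, tokens carry a model through a network of $N$ nodes, and a single ``Pac-Man'' node can stop the computation by discarding them. The Average Crossing (AC) algorithm responds by duplicating a token at any node that has gone $A$ slots without a visit. Its population was known to be almost surely bounded, with no estimate of the bound. We prove that on every finite graph the population is eventually zero, and we give an explicit exponential tail for its all-time maximum. On expanders with $A\le N^{1-\delta}$ the results are sharp: the maximum has order $N+N\ln N/A$, and we determine both the typical population and the logarithm of the extinction time up to a factor $1+o(1)$. On the complete graph these are $N\ln N/A$ and $N(\ln^2N-\ln^2A)/(2A)$. We also prove a phase transition for AC itself, which had been analyzed only through a simplified variant. It is a transition in the extinction time, and on expanders it occurs between $A=N/\ln N$ and $A=N$.
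\end{abstract}

\section{Introduction}

Random walks (RWs) let a network train a model without a server. A token holding the model moves between neighbors, and each holder updates it with local data \cite{johansson,sun}. The communication cost per time slot is the number of tokens, and training continues only while some token remains. The size and the lifetime of the token population are therefore basic performance measures.

Both are at stake when tokens can be lost. Egger et al.\ \cite{egger} proposed \textsc{DecAFork}, in which nodes estimate the population from return times and fork RWs when the estimate is low. Chen, Parag, Bhagat, Liu and El Rouayheb \cite{ac} introduced the \emph{Pac-Man attack}, in which one node silently terminates its visitors, together with the \textsc{Average Crossing} (AC) algorithm as a defense. Their main theorem \cite[Theorem~1]{ac} states that the population $Z_t$ satisfies $\limsup_tZ_t<\infty$ almost surely on every finite graph. They observed a phase transition for AC in simulations, and analyzed it for a variant, W-AC, in which the RWs do not interact.

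Later work has changed the algorithm. The \textsc{Create-If-Late} rule \cite{cil} creates RWs from cached models, and a bound on $\sup_t\E[Z_t]$ is given for that rule. The hybrid scheme of \cite{duc} combines the two rules and is evaluated numerically; that paper notes that AC has a nonzero extinction probability for all parameters. To our knowledge, neither the size nor the lifetime of the AC population has been determined on any family of graphs.

This paper analyzes AC without simplifying it. The contributions are as follows.

\noindent\textit{(i) Quantitative and sharp boundedness}:
On every finite graph we show that $\E[\sum_tZ_t]<\infty$, and we bound the tail of $\sup_tZ_t$ explicitly (Theorem~\ref{thm:any}). On expanders we find the order of $\sup_tZ_t$ and the exact asymptotic level at which the population settles (Theorem~\ref{thm:pop}).

\noindent\textit{(ii) Lifetime and phase transition}:
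On expanders we find the logarithm of the extinction time, including the leading constant (Theorem~\ref{thm:life}). We also give a persistence criterion for arbitrary graphs (Proposition~\ref{pro:persist}), which locates the phase transition on expanders within a logarithmic factor (Corollary~\ref{cor:phase}).

The proofs use three classical tools, which are rederived in the form needed: the expander avoidance bound \cite{aks,hlw}, Kac's moment formula \cite{kac}, and Bernstein-type martingale bounds \cite{freedman}. The proof of Theorem~\ref{thm:any} starts from a drift inequality of the kind used in \cite{ac}. The first wave of duplications is a version of the frog model, which was studied on expanders in \cite{frog}.

\section{Problem Formulation}

\subsection{Graph and Random Walks}
The network is a connected graph with node set $\cV=[N]$, and $P$ is an irreducible transition matrix on it. There are $z_0\ge1$ RWs at time $0$. In each slot $t=1,2,\dots$, every active RW takes an independent step according to $P$ and \emph{visits} the node where it lands.

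\subsection{Threat Model: The Pac-Man Attack}
Node $1$ is the Pac-Man, and the nodes of $\cB=\cV\setminus\{1\}$ are benign. Each visit to node $1$ terminates the visitor independently with probability $\zeta\in(0,1]$. As in the timing conventions of \cite{ac}, terminations and duplications take place on arrival.

\subsection{Designable Properties of the Decentralized Mechanism}
Let $Z_t$ be the number of active RWs at the end of slot $t$. The \emph{peak} and the \emph{extinction time} are
\[
\Zm\triangleq\sup_{t\ge0}Z_t,\qquad \tau\triangleq\inf\{t:Z_t=0\}.
\]
Two of the design goals in \cite{ac} are that $\Zm$ be finite and that $\Pr(\tau<\infty)$ be small. We ask how large $\Zm$, $Z_t$ and $\tau$ are.

\section{Average Crossing Algorithm}
The algorithm of \cite{ac} has integer thresholds $A_u\ge1$ and a duplication probability $q\in(0,1]$. A benign node $u$ is \emph{stale} in slot $t$ if $t>A_u$ and no RW visited it in slots $t-A_u,\dots,t-1$. When a stale node receives one or more visitors, it copies one of them with probability $q$. The copy is born at that node in that slot and takes its first step in the next slot. Every RW refreshes the nodes it visits, so each RW suppresses the duplication of the others.

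\section{Fundamental Analysis}
This section states the results. Notation and basic tools are in Appendix~\ref{app:prelim}, and the proofs follow it.

\subsection{Population Boundedness}

\begin{definition}\label{def:const}
Let $H$ be the largest expected lifetime of a single RW over all starting nodes. Choose $d$ and $p>0$ such that from every node there is a path of between $1$ and $d$ steps that visits node $1$ at its last step only and has probability at least $p$. Put
\[
\Lambda\triangleq z_0+\sum_{u\in\cB}\Big(1+\frac{H}{A_u+1}\Big),\qquad
\lambda\triangleq d\ln\frac1{\zeta p},\qquad
K\triangleq4\Lambda\big(\lceil2H\rceil+de^{4\lambda\Lambda}\big).
\]
\end{definition}

\begin{theorem}[Boundedness on any graph]\label{thm:any}
On any finite connected graph, and for any parameters, AC satisfies $\sup_t\E[Z_t]\le\Lambda$ and
\[
\E[\tau]\le\E\Big[\sum_{t\ge0}Z_t\Big]\le K,\qquad
\Pr(\Zm\ge x)\le3\sqrt K\,e^{-x/2}\quad\text{for }x\ge e^2\Lambda .
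\]
In particular, $\lim_tZ_t=0$ almost surely, and $\E[\Zm]\le e^2\Lambda+\ln K+6$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:any}.\end{proof}

Thus the finite limit superior in \cite[Theorem~1]{ac} equals zero. No choice of parameters makes $\Pr(\tau<\infty)$ small, and the surviving trajectories considered in \cite[Theorem~2]{ac} form a null event. Guarantees for AC must therefore concern the period before extinction. We describe that period on expanders.

\begin{assumption}\label{ass:exp}
We let $N\to\infty$ with $q$, $\zeta$, $z_0$ and $\gamma\in(0,1]$ fixed. The matrix $P$ is symmetric, and all its eigenvalues except the top one have modulus at most $1-\gamma$. All thresholds equal $A=A(N)$, and the initial locations are independent and uniform.
\end{assumption}

The Metropolis--Hastings matrix for the uniform target is symmetric. It satisfies the gap condition on complete graphs. With high probability it also does so on random regular graphs of fixed degree at least $3$ \cite{friedman} and on Erd\H{o}s--R\'enyi graphs with fixed edge probability \cite{furedi}. These are three of the four topologies simulated in \cite{ac}. Here and below, ``with high probability'' (w.h.p.) means with probability $1-o(1)$.

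\begin{definition}[Vacancy function]\label{def:F}
Let $h_u$ be the probability that a stationary $P$-chain visits $u$ during $A$ given consecutive slots, and put
\[
F(z)\triangleq\sum_{u\in\cB}(1-h_u)^z .
\]
Define $\zs$ by $F(\zs)=1$, and let
\[
\Phi\triangleq\int_0^{\zs}\min\Big\{\ln F(z),\ \ln\frac NA\Big\}\,dz .
\]
\end{definition}

For an integer $z\ge0$, $F(z)$ is the mean number of benign nodes that $z$ independent stationary chains miss in $A$ slots. When $A\le N^{1-\delta}$, we have $\zs=\Theta(N\ln N/A)$ and $\Phi=\Theta(N\ln^2N/A)$; see Appendix~\ref{app:prelim}.

\begin{theorem}[Sharp population size]\label{thm:pop}
Let Assumption~\ref{ass:exp} hold, with $1\le A\le N^{1-\delta}$ for a fixed $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] With high probability,
\[
(1-o(1))\max\{qN,\zs\}\ \le\ \Zm\ \le\ N+\frac{200}{\gamma}\cdot\frac{N\ln N}{A}.
\]
\item[(ii)] For fixed $\rho>0$ and any deterministic times $t_N$ with $N\ln^3N\le t_N\le e^{(1-\rho)\Phi}$, we have $Z_{t_N}/\zs\to1$ in probability.
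\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The two bounds in (i) have the same order. If $q=1$ and $A/\ln N\to\infty$, they give $\Zm/N\to1$. Within this range, raising the threshold lowers the steady communication cost but leaves the peak unchanged.

\subsection{Phase Transition in Extinction Behavior}

\begin{theorem}[Sharp lifetime]\label{thm:life}
Under the hypotheses of Theorem~\ref{thm:pop}, $(\ln\tau)/\Phi\to1$ in probability.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The formula has an informal explanation. At population $z<\zs$, duplications outnumber terminations by a factor of roughly $F(z)$, so a net loss of one RW has probability about $1/F(z)$. Alternatively, the remaining RWs can all be terminated within a fraction of $A$ slots, before the timers react. That has probability about $A/N$ per RW. The population takes the likelier option at each level.

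\begin{cor}\label{cor:trans}
Suppose in addition that $P$ is vertex-transitive, and let $r_A$ be the mean number of distinct nodes that a $P$-chain visits in $A$ slots. Then
\[
\zs\sim\frac{N\ln N}{r_A},\qquad \Phi\sim\frac{N(\ln^2N-\ln^2A)}{2r_A}.
\]
On the complete graph with uniform steps, $r_A\sim A$.
\end{cor}
\begin{proof}
Here $h_u=r_A/N=o(1)$ for all $u$, so $\ln F$ is linear with intercept $\ln(N-1)$ and slope $-(1+o(1))r_A/N$. Substitute this in Definition~\ref{def:F}.
\end{proof}

The next bound is less precise, but it needs no spectral gap and no restriction on $A$.

\begin{proposition}[Persistence on any graph]\label{pro:persist}
Let $A_u\le A$ for all $u$, and let all initial RWs start in a set $\Gamma\subseteq\cB$. Suppose that, with probability at least $p_0$, an RW started at any node of $\Gamma$ visits at least $R>0$ distinct nodes of $\Gamma$ after its first $A$ steps and before its termination. Then for every integer $T\ge1$,
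\[
\Pr(\tau\le T)\le(1-p_0)^{z_0}+Te^{-p_0R/(2A)}+NTe^{-p_0qR/2}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:phase}.\end{proof}

For the simple RW on a large ring, take $\Gamma$ to be the half farthest from node $1$. By the gambler's ruin formula, an RW started in $\Gamma$ covers $\Gamma$ before reaching node $1$ with probability at least $1/4$. So the proposition applies with $p_0=1/4$ and $R=N/4$ whenever $A\le N/5$.

\begin{cor}[Phase transition]\label{cor:phase}
Let Assumption~\ref{ass:exp} hold.
\begin{enumerate}
\item[(i)] If $A=o(N/\ln N)$, then $\tau>N^k$ w.h.p.\ for every fixed $k$.
\item[(ii)] If $A/N\to\infty$, then w.h.p.\ no duplication ever occurs, and $\tau/N$ is bounded in probability.
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{app:phase}.\end{proof}

\section{Conclusion}
AC cannot prevent extinction, but it can postpone it for a very long time. On expanders with $A\le N^{1-\delta}$, the population reaches order $N$ in a first wave, settles at $\zs$, and dies at time $e^{(1+o(1))\Phi}$. We have not determined the constant in the peak when $q<1$ or $A=O(\ln N)$, the sharp lifetime when $A=N^{1-o(1)}$, or sharp results without a spectral gap. The accuracy of the learned model during the lifetime of the population is also left open.

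\begin{thebibliography}{99}
\bibitem{johansson} B.~Johansson, M.~Rabi, and M.~Johansson, ``A randomized incremental subgradient method for distributed optimization in networked systems,'' \emph{SIAM J. Optim.}, vol.~20, pp.~1157--1170, 2010.
\bibitem{sun} T.~Sun, Y.~Sun, and W.~Yin, ``On Markov chain gradient descent,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{egger} M.~Egger, R.~Bitar, G.~Ayache, A.~Wachter-Zeh, and S.~El~Rouayheb, ``Self-regulating random walks for resilient decentralized learning on graphs,'' arXiv:2407.11762.
\bibitem{ac} X.~Chen, P.~Parag, R.~Bhagat, Z.~Liu, and S.~El~Rouayheb, ``Random walk learning and the Pac-Man attack,'' in \emph{Proc. IEEE ISIT}, 2026, arXiv:2508.05663.
\bibitem{cil} X.~Chen, P.~Parag, R.~Bhagat, and S.~El~Rouayheb, ``Self-creating random walks for decentralized learning under Pac-Man attacks,'' arXiv:2601.07674.
\bibitem{duc} X.~Chen, P.~Parag, and S.~El~Rouayheb, ``Create, duplicate, or be eaten: Random-walk learning vs.\ the Pac-Man attack,'' arXiv:2612.10715.
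\bibitem{aks} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi, ``Deterministic simulation in LOGSPACE,'' in \emph{Proc. ACM STOC}, 1987.
\bibitem{hlw} S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, pp.~439--561, 2006.
\bibitem{kac} P.~J.~Fitzsimmons and J.~Pitman, ``Kac's moment formula and the Feynman--Kac formula for additive functionals of a Markov process,'' \emph{Stochastic Process. Appl.}, vol.~79, pp.~117--134, 1999.
\bibitem{freedman} D.~A.~Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, pp.~100--118, 1975.
\bibitem{frog} I.~Benjamini, L.~R.~Fontes, J.~Hermon, and F.~P.~Machado, ``On an epidemic model on finite graphs,'' \emph{Ann. Appl. Probab.}, vol.~30, pp.~208--258, 2020.
\bibitem{friedman} J.~Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol.~195, 2008.
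\bibitem{furedi} Z.~F\"uredi and J.~Koml\'os, ``The eigenvalues of random symmetric matrices,'' \emph{Combinatorica}, vol.~1, pp.~233--241, 1981.
\end{thebibliography}

\appendices

\section{Preliminaries: Notation and Basic Tools}\label{app:prelim}

\subsection{Facts valid on every graph}
The \emph{state} consists of the locations of the active RWs and the time since each benign node was last visited. It is a Markov chain, and several lemmas start it from an arbitrary state. An \emph{opportunity} is a pair (node, slot) in which the node is stale and visited. Each opportunity uses an independent $q$-coin.

Each RW has a \emph{free trajectory}: a $P$-chain started at its birth and continued forever, with a $\zeta$-coin at each visit to node $1$. The RW follows it until one of these coins succeeds.

\noindent\textbf{(F1) Spacing.} A node duplicates at most once in any $A_u+1$ consecutive slots.

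\noindent\textbf{(F2) Exposure in birth order.} Given the state at some time, list the active RWs first, and then the later RWs in order of birth, breaking ties by node. A birth depends only on the $q$-coins and on RWs born earlier. We can therefore reveal entire free trajectories one at a time. Given the earlier ones and the $q$-coins, the next birth is determined and its trajectory is a fresh chain.

Conditional probabilities for individual RWs refer to this order. If $\xi_j\ge0$ is a bounded function of the first $j$ RWs with positive conditional mean, then $\prod_j\xi_j/\E[\xi_j\mid\text{earlier RWs}]$ is a martingale of mean one. This has two consequences. First, if each RW has an associated event, and the conditional probabilities of these events always sum to at most $\mu$, then the Chernoff argument gives
\begin{equation}\label{eq:chern}
\Pr(\text{at least $x$ of the events occur})\le(e\mu/x)^x .
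\end{equation}
Second, suppose we prescribe a behavior for each RW. The probability that all obey is at least the smallest value that the product of the conditional probabilities of obeying can take when all obey.

\subsection{Notation for expanders}
In the rest of this appendix and in Appendices~\ref{app:est}--\ref{app:main}, the hypotheses of Theorem~\ref{thm:pop} hold and $N$ is large. Fix a small $\eps\in(0,\delta/100)$. Constants $c,C>0$ depend only on $\gamma,\zeta,q,\delta$. Dependence on $\eps$ is shown by a subscript, and $o(\cdot)$ is taken with $\eps$ fixed. Put
\[
\ell=\ln N,\quad M=\frac{N\ell}A,\quad b=\frac{\ln(N/A)}{\ell}\in[\delta,1],\quad
\kappa=\Big\lceil\frac{4\ell}\gamma\Big\rceil,\quad z_-=\frac M{\ell^3},\quad T_*=\lceil N\ell^2\rceil .
\]
The spectral gap gives $|P^t(u,v)-1/N|\le(1-\gamma)^t$, and hence
\begin{equation}\label{eq:mix}
|NP^t(u,v)-1|\le N^{-3}\qquad(t\ge\kappa).
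\end{equation}
So an RW is terminated at any given age $t\ge\kappa$ with probability at most $2/N$. For younger RWs we use (F1) and $\sum_uP^t(u,1)=1$. Summing over the RWs born in any $n$ consecutive slots,
\begin{equation}\label{eq:young}
\sum_j\Pr(j\text{ is terminated at age at most }\kappa\mid\text{earlier RWs})\le\kappa(1+n/A).
\end{equation}

A stationary chain visits $u$ on average $A/N$ times in $A$ slots. Given at least one visit, the mean is at most $\sum_{t<A}P^t(u,u)\le2/\gamma$. Thus $\gamma A/(2N)\le h_u\le A/N$, and $-(\ln F)'$ lies between $\gamma A/(2N)$ and $2A/N$. Define the real number $z(y)$ by $F(z(y))=N^y$. Then $z(0)=\zs$, $-C\le z(1)\le0$, and
\begin{equation}\label{eq:slope}
\tfrac12(y'-y)M\le z(y)-z(y')\le\tfrac2\gamma(y'-y)M\qquad(y<y').
\end{equation}
Integrating over level sets gives
\begin{equation}\label{eq:Phi}
\Phi=\ell\int_0^b\max\{z(y),0\}\,dy,\qquad cM\ell\le\Phi\le2M\ell/\gamma .
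\end{equation}

\subsection{Estimates for independent chains}

\begin{lemma}[Avoidance]\label{lem:avoid}
For a $P$-chain $X$ with any starting node and functions $a_t:\cV\to[0,1]$,
\[
\E\prod_{t=1}^s(1-a_t(X_t))\le\sqrt N\exp\Big(-\frac\gamma{2N}\sum_{t=1}^s\|a_t\|_1\Big).
\]
For a uniform start, the factor $\sqrt N$ can be omitted.
\end{lemma}
\begin{proof}
Let $\Pi$ be the projection onto constants, let $\|v\|_2=1$, and put $w=(1-a_t)v$. Then $\|w\|_2\le1$, and Cauchy--Schwarz gives $\|\Pi w\|_2^2\le1-\|a_t\|_1/N$. Hence
\[
\|Pw\|_2^2\le(1-\gamma)\|w\|_2^2+\gamma\|\Pi w\|_2^2\le1-\gamma\|a_t\|_1/N .
\]
Apply these $s$ operators in succession to the all-ones vector, which has norm $\sqrt N$, and pair the result with the initial law.
\end{proof}

Take $a_t=\zeta\mathbf 1_{\{1\}}$. An RW survives $s$ slots with probability at most $\sqrt Ne^{-\gamma\zeta s/(2N)}$. Combining the uniform-start bound with \eqref{eq:mix}, from any node,
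\begin{equation}\label{eq:kill}
\Pr(\text{terminated within $s$ slots})\ge
\begin{cases}\zeta/(2N),&s=\kappa,\\ cs/N,&2\kappa\le s\le N.\end{cases}
\end{equation}

Next let $w:\cV\to[0,1]$ satisfy $\|w\|_1\le4N/A$, and let $Y=\sum_{t\in I}w(X_t)$ for an interval $I$ of at most $A$ slots. By \eqref{eq:mix}, $\sum_{t<A}P^tw\le G\triangleq\kappa+8$ pointwise. Ordering the times in the expansion of $Y^k$ gives Kac's bound
\begin{equation}\label{eq:kac}
\E[Y^k]\le k!\,G^{k-1}\E[Y],\qquad\text{and hence}\qquad \E[e^{Y/(2G)}]\le2 .
\end{equation}
If $w$ is an indicator, the strong Markov property also gives $\Pr(Y\ge1)\ge\E[Y]/G$.

\begin{lemma}[Vacant set]\label{lem:vac}
Take $g\le4M/\gamma$ independent $P$-chains, started at least $\kappa$ slots before an interval $I$ of at most $A$ slots. Let $R_j$ be a subset of the nodes that chain $j$ visits in $I$, determined by that chain. Let $U$ be the number of nodes of a fixed set that lie in no $R_j$. If $\E[U]\le f\le N/A$, then
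\[
\Pr\big(|U-\E[U]|\ge f/4\big)\le2e^{-cf/\ell^2}.
\]
\end{lemma}
\begin{proof}
Let $W_j=\E[U\mid R_1,\dots,R_j]$, stopped when $|W_j-W_0|\ge f/4$. At step $j$, put $w(u)=\prod_{i>j}\Pr(u\notin R_i)$ if $u$ is in the fixed set and outside $R_1\cup\dots\cup R_{j-1}$, and put $w(u)=0$ otherwise. Conditionally on the past, $W_j-W_{j-1}=\E[Y']-Y'$, where $Y'=\sum_{u\in R_j}w(u)$.

Since $\Pr(u\in R_j)\le2A/N\le1/2$, before stopping we have $\|w\|_1\le2W_{j-1}\le4f$. By \eqref{eq:mix} and \eqref{eq:kac}, the $k$th absolute conditional moment of the increment is at most $2\E[Y'^k]\le16\,k!\,G^{k-1}Af/N$. Its conditional moment generating function is therefore at most $\exp(32\theta^2GAf/N)$ for $|\theta|\le1/(2G)$. The product of $g$ such bounds is at most $\exp(C\theta^2\ell^2f)$. Apply Markov's inequality with $\theta=\pm c/\ell^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

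\begin{lemma}[Convoys]\label{lem:convoy}
From any state with at most $z$ RWs, extinction occurs within $d$ slots with probability at least $e^{-\lambda z}$.
\end{lemma}
\begin{proof}
Prescribe that each active RW follows its path from Definition~\ref{def:const} and is terminated at the end. Prescribe the same for each copy, along the rest of its parent's path. If all obey, an RW and its descendants travel together as a convoy. A convoy gains at most one member per slot, and none in its last slot. So at most $dz$ RWs appear, and each obeys with conditional probability at least $\zeta p$. Apply (F2).
\end{proof}

Fix $t$. By (F1), the RWs born at $u$ by time $t$ have ages at least $0,A_u+1,2(A_u+1),\dots$. Their conditional probabilities of being active at $t$ therefore sum to at most $1+H/(A_u+1)$. By (F2) and \eqref{eq:chern},
\begin{equation}\label{eq:fixed}
\E[Z_t]\le\Lambda,\qquad\Pr(Z_t\ge x)\le e^{-x}\quad(x\ge e^2\Lambda).
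\end{equation}

Let $s=\lceil2H\rceil$. An active RW survives $s$ further slots with probability at most $1/2$, and nothing is born after extinction. Counting the newborn RWs as above,
\[
\E[Z_{t+s}]\le\tfrac12\E[Z_t]+\Lambda\Pr(Z_t\ge1)\le\tfrac34\E[Z_t]+\Lambda\Pr(1\le Z_t\le4\Lambda).
\]
By Lemma~\ref{lem:convoy}, $\Pr(1\le Z_t\le4\Lambda)\le e^{4\lambda\Lambda}\Pr(t<\tau\le t+d)$. The sum of these bounds over $t$ is at most $de^{4\lambda\Lambda}$. Thus every partial sum $\Sigma=\sum_{t\le T}\E[Z_t]$ satisfies
\[
\Sigma\le s\Lambda+\tfrac34\Sigma+\Lambda de^{4\lambda\Lambda},
\]
that is, $\Sigma\le K$. Since $\tau\le\sum_tZ_t$, we get $\E[\tau]\le K$.

For $x\ge e^2\Lambda$, Markov's inequality and \eqref{eq:fixed} give $\Pr(\Zm\ge x)\le K/T+Te^{-x}$. Choosing $T=\lceil\sqrt Ke^{x/2}\rceil$ proves the tail bound. Integrating it from $e^2\Lambda+\ln K$ bounds $\E[\Zm]$. \qed

\section{Population Estimates on Expanders}\label{app:est}

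\subsection{The peak}

\begin{lemma}[Ceiling]\label{lem:ceil}
Uniformly over initial states with $Z_0\le N\ell^2$, w.h.p.\ $Z_t\le Z_0+N+160M/\gamma$ for all $t\le e^{2\Phi}$.
\end{lemma}
\begin{proof}
Put $g=\lceil100M/\gamma\rceil$. For $t_0\ge0$ and $1\le s\le N^5$, let $m$ be the number of duplications in $(t_0+A+1,t_0+s]$, and let $r$ be the number of terminations in $(t_0,t_0+s]$. Call $(t_0,s)$ \emph{bad} if $Z_t\ge g$ for all $t_0<t<t_0+s$ and $m\ge(g+r)/2$.

On this event, place the $g$ oldest active RWs in $g$ seats at time $t_0+1$. Whenever an occupant is terminated before time $t_0+s$, replace it by the oldest unseated active RW. This cuts the seats' time into at most $g+r\le2m$ tenures. Fix $m$, the list of nodes and slots of the $m$ duplications, and the list of seats and times of the replacements. There are at most $N^{6m}N^{14m}$ choices of these lists.

A duplication at $u$ in slot $t$ forbids visits to $u$ in slots $t-A,\dots,t-1$, all of which come after $t_0+1$. By (F1), exactly $mA$ pairs (node, slot) are forbidden, and every seat must avoid all of them. Lemma~\ref{lem:avoid} bounds the probability of avoidance in each tenure, whatever its starting node.

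These bounds multiply. To see this, at each time take the product of the avoidance indicators of finished tenures, the conditional avoidance probabilities of running tenures, and the bounds for future tenures. Set the product to zero if the seating departs from the list. Distinct occupants move independently, so this is a supermartingale. Hence, for fixed $t_0$,
\[
\Pr(\text{some $(t_0,s)$ is bad})\le N^5\sum_{m\ge g/2}N^{20m}N^{m}e^{-\gamma gmA/(2N)}\le N^5\sum_{m\ge g/2}N^{-29m}\le e^{-3\Phi}.
\]
So w.h.p.\ no pair with $t_0\le e^{2\Phi}$ is bad. By Lemma~\ref{lem:avoid} and $\Phi\le CN\ell^2$, w.h.p.\ no RW present by time $e^{2\Phi}+N^5$ lives longer than $N^3$ slots. Assume both events.

Suppose that $t_0=0$ or $Z_{t_0}<g$, and that $Z_t\ge g$ for $t_0<t<t_0+s$, where $s\le N^5$. The first $A+1$ slots after $t_0$ contain at most $N$ duplications, so
\[
0\le Z_{t_0+s}\le Z_{t_0}+N+m-r\le\max\{Z_0,g\}+N+g/2-r/2 .
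\]
This forces $r\le CN\ell^2$, whereas $s=N^5$ would force $r\ge N^2-2$. So no such stretch reaches length $N^5$, and the display applies at every time up to $e^{2\Phi}$.
\end{proof}

\begin{lemma}[First wave]\label{lem:wave}
Let $n=\lceil N/\ell^2\rceil$. From the initial state of Assumption~\ref{ass:exp}, w.h.p.\ $Z_t\ge(q-o(1))N$ for all $t\in[2n,N/\ell]$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:avoid}, a chain hits any given set of at least $N/\ell$ nodes within $\lceil\ell^3\rceil$ steps, except with probability $N^{-\omega(1)}$. Consequently, given any set of covered nodes, $n$ steps of a free trajectory either cover $n/(2\ell^3)$ new nodes or leave fewer than $N/\ell$ uncovered, except with probability $N^{-\omega(1)}$.

At most $z_0A=o(n/\ell^3)$ nodes are visited by slot $A$. Every other benign node is stale at its first visit. Give each node in advance the coin for its first opportunity, and call an RW produced by such a coin a \emph{firstborn}. The first initial RW survives $n$ slots with probability at least $1-n/N$, and its trajectory is independent of these coins. So w.h.p.\ there are at least $n'=\lceil qn/(4\ell^3)\rceil$ firstborns by time $n$.

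Firstborns have distinct birth nodes. As in \eqref{eq:young}, the expected number of the first $n'$ of them that are terminated within $n$ steps is at most $\kappa+2nn'/N=o(n')$. So w.h.p.\ at least half survive $n$ steps. Expose them in order, and regard as covered the nodes that earlier survivors visited in their first $n$ steps. Since $(n'/2)\,n/(2\ell^3)>N$, w.h.p.\ fewer than $N/\ell$ nodes are unvisited at time $2n$.

All but $o(N)$ nodes have then used their first coin, which gives $(q-o(1))N$ firstborns. The expected number of firstborns terminated within $N/\ell$ steps is at most $\kappa+2N/\ell=o(N)$.
\end{proof}

\subsection{Falling below the typical level}
The next two lemmas hold from any initial state. The first shows that a fall must be fast, and the second bounds the probability of a fast fall.

\begin{lemma}[Recovery]\label{lem:rec}
Let $4\eps\le y\le b-\eps$ and $s=\lceil N^{1-y+2\eps}\rceil$. For every $t_0$,
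\[
\Pr\big(z_-\le Z_t\le z(y)\text{ for all }t_0\le t<t_0+s\big)\le e^{-MN^\eps}.
\]
\end{lemma}
\begin{proof}
Put $f=N^y$ and $\beta=f/\ell^6$. Call a block $(t,t+2\kappa+2A]$ \emph{quiet} if $z_-\le Z_t\le z(y)$ and the block contains fewer than $\beta$ duplications and fewer than $\beta$ terminations. We first show that, given the past at time $t$, the block is quiet with probability at most $e^{-\beta}$.

Assume $z_-\le Z_t\le z(y)$, and call the RWs active at $t$ \emph{old}. Put $I_1=(t+\kappa,t+\kappa+A]$, and let $I_2$ be the last $A$ slots of the block. Add independent dummy chains to the old free trajectories to obtain $\lfloor z(y)\rfloor$ chains. By \eqref{eq:mix}, they miss on average $(1+o(1))f$ benign nodes in $I_1$. Apply Lemma~\ref{lem:vac} with $2f$ in place of $f$. Except with probability $2e^{-cf/\ell^2}$, there is a set $Q$ of $\lceil f/3\rceil$ benign nodes that no old trajectory visits in $I_1$.

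Condition on the trajectories up to the end of $I_1$. Let each old RW in turn pick one unpicked node of $Q$ that its free trajectory visits in $I_2$, if there is one. Stop after $n_1=\lceil f/\ell^4\rceil$ picks. By the remark after \eqref{eq:kac}, each turn succeeds with conditional probability at least $cAf/(N\ell)$. Since $z_-Af/(N\ell)=f/\ell^3$, we obtain $n_1$ picks except with probability $e^{-cf/\ell^3}$.

Now expose the first $\lfloor\beta\rfloor$ RWs born in the block. By (F2) and \eqref{eq:kac}, they visit at least $n_1/4$ picked nodes in $I_1$ with probability at most $2^\beta e^{-n_1/(8G)}\le e^{-cf/\ell^5}$.

Suppose that the block is quiet and that none of these exceptions occurs. Fewer than $\beta$ pickers are terminated in the block. So at least $n_1/2$ picked nodes have no visitor in $I_1$ and have an active visitor later in the block. Each of them gives an opportunity. Thus fewer than $\beta$ of the first $\lceil n_1/2\rceil$ coins used after $t$ succeed, which has probability at most $e^{-cn_1}$. The four error terms sum to at most $e^{-\beta}$.

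Take $k=\lfloor(s-1)/(2\kappa+2A)\rfloor$ consecutive blocks after $t_0$. Then $k\to\infty$ and $k\beta\ge cMN^{2\eps}/\ell^8$. At least half of the blocks are quiet with probability at most $2^ke^{-k\beta/2}\le e^{-k\beta/4}$.

Otherwise, on the event of the lemma, duplications and terminations together number at least $k\beta/2$, and their numbers differ by at most $z(y)=o(k\beta)$. So at least $n_2=\lceil k\beta/5\rceil$ RWs are born, and at least half of the first $n_2$ are terminated before $t_0+s$. By \eqref{eq:young}, the conditional probabilities of these terminations sum to at most
\[
\kappa(1+s/A)+2sn_2/N\le Ck\ell^2+4N^{-2\eps}n_2=o(n_2).
\]
By \eqref{eq:chern}, this case has probability at most $e^{-n_2}$. Finally, $e^{-k\beta/4}+e^{-n_2}\le e^{-MN^\eps}$.
\end{proof}

For integers $i\ge4$ with $i\eps\le b-\eps$, put $s_i=\lceil N^{1-i\eps+2\eps}\rceil$. Let $D_i(t)$ be the number of terminations in $(t-s_i,t]$.

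\begin{lemma}[Cost of a fall]\label{lem:cost}
For $t\ge s_4+2\kappa$ and $x>0$,
\[
\Pr\Big(Z_t\le\zs,\ Z_{t-s_4-2\kappa}\le2N\ell^2,\ \sum_iD_i(t)\ge x\Big)\le e^{-(\eps\ell-1)x+M}+e^{-MN^{\eps/2}} .
\]
\end{lemma}
\begin{proof}
Let $t_0=t-s_4-\kappa$, and let $D'$ be the number of terminations in $(t_0,t_0+\kappa]$. Given a state at time $t_0-\kappa$ with at most $2N\ell^2$ RWs, the conditional probabilities of termination in this interval sum to at most $4\kappa\ell^2+4\kappa^2$. The second term accounts for newborn RWs, as in \eqref{eq:young}. By \eqref{eq:chern}, $D'\le MN^{\eps/2}$ except with probability $e^{-MN^{\eps/2}}$.

Now apply (F2) from time $t_0$ to the RWs that are active at $t_0$ or born in $(t_0,t]$. There are exactly $Z_t+D'+D_4(t)$ of them. Let $\theta_j$ be $\eps\ell$ times the number of windows $(t-s_i,t]$ that contain the termination of RW $j$. Then $\sum_j\theta_j=\eps\ell\sum_iD_i(t)$. The windows are nested, so
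\[
\psi_j\triangleq\ln\E[e^{\theta_j}\mid\text{earlier RWs}]\le\sum_iN^{(i-3)\eps}\Pr\big(j\text{ is terminated in }(t-s_i,t]\mid\text{earlier RWs}\big).
\]
Note that $N^{(i-3)\eps}s_i\le2N^{1-\eps}$. Terminations at least $\kappa$ slots after both $t_0$ and the birth of $j$ contribute at most $C_\eps N^{-\eps}$ to each $\psi_j$. All other terminations in the windows concern newborn RWs of age below $\kappa$. By \eqref{eq:young}, their total contribution is at most
\[
\sum_iN^{(i-3)\eps}\kappa\Big(1+\frac{s_i+\kappa}A\Big)\le\frac{C_\eps\kappa N^{1-\eps}}A=o(M).
\]
If $Z_t\le\zs$ and $D'\le MN^{\eps/2}$, it follows that $\sum_j\psi_j\le D_4(t)+M$. On the event of the lemma we then have $\sum_j(\theta_j-\psi_j)\ge(\eps\ell-1)x-M$. The exponential of the left side has mean one, so Markov's inequality completes the proof.
\end{proof}

\subsection{The typical level}
Put $\eta=\gamma\eps/160$ and $A'=\lceil\eta A\rceil$. The nodes close to the Pac-Man form the set
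\begin{equation}\label{eq:S}
S=\Big\{u:\sum_{t=0}^\kappa P^t(u,1)>\eta\Big\}\ni1 .
\end{equation}
The vector $\sum_{t\le\kappa}P^t(\cdot,1)$ has Euclidean norm at most $1/\gamma+(\kappa+1)/\sqrt N$. Hence $|S|\le4/(\gamma\eta)^2$.

\begin{lemma}[Guards]\label{lem:guard}
Let $-1\le y\le b-\eps$. Given the state at time $t$, select $g=\lfloor z(y)\rfloor$ active RWs outside $S$, called guards. Let $J$ be a group of $A'$ consecutive slots that begins in $(t+2\kappa+A,t+\eta N]$, and let $I$ be the $A-A'+1$ slots preceding $J$. Let $U_J$ count the nodes outside $S$ that no guard visits in $I$ before that guard's next visit to node $1$. Then $J$ contains at most $|S|+U_J$ duplications, and $\E[U_J]\le N^{y+\eps}$.
\end{lemma}
\begin{proof}
A node visited in $I$ is not stale in any slot of $J$. Together with (F1), this proves the first claim.

Consider a guard at $v\notin S$, a node $u\notin S$, and a slot $t+r\in I$, so that $2\kappa<r\le\eta N$. The probability that the free trajectory visits $u$ in this slot after an earlier visit to node $1$ is at most
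\[
\sum_{0<k<r}P^k(v,1)P^{r-k}(1,u)\le\frac{2\eta}N+\frac{2\eta}N+\eta N\cdot\frac4{N^2}=\frac{8\eta}N .
\]
The three terms correspond to $k\le\kappa$, to $r-k\le\kappa$, and to the remaining $k$. The free trajectory visits $u$ in $I$ with probability at least $(1-N^{-3})h_u-\eta A/N$. So it does so before visiting node $1$ with probability at least $h_u-10\eta A/N$. By independence and $g\le4M/\gamma$,
\[
\E[U_J]\le F(g)\,e^{20\eta Ag/N}\le2N^{y+\eps/2}\le N^{y+\eps}.\qedhere
\]
\end{proof}

\begin{lemma}[Plateau]\label{lem:plat}
Uniformly over initial states with $Z_0\le N\ell^2$, w.h.p.\ either $Z_t<z_-$ for some $t\le5T_*$, or the following hold for every $t\in[3T_*,4T_*]$:
\begin{enumerate}
\item[(a)] $z(5\eps)\le Z_t\le z(-4\eps)$;
\item[(b)] at most $N^\eps$ active RWs are in $S$ at time $t$;
\item[(c)] at most $N^{8\eps}$ duplications occur in $(t,t+2\kappa+A]$.
\end{enumerate}
\end{lemma}
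\begin{proof}
Each estimate below bounds the probability that a claim fails while $z_-\le Z_t\le2N\ell^2$ for all $t\le5T_*$. The upper inequality holds w.h.p.\ by Lemma~\ref{lem:ceil}. Note that $N^{8\eps}=o(M)$.

\emph{Claim (b).} Given a state at time $t-\kappa$ with at most $2N\ell^2$ RWs, the conditional probabilities of being in $S$ at time $t$ sum to at most $|S|(4\ell^2+\kappa)$, newborn RWs included. By \eqref{eq:chern}, w.h.p.\ (b) holds throughout $[T_*,5T_*]$.

\emph{Lower bound in (a).} Let $t\in[T_*,5T_*]$. By Lemma~\ref{lem:rec}, we may assume that the population exceeds $z(4\eps)$ somewhere in $[t-s_4,t)$. Then $Z_t<z(5\eps)$ implies $D_4(t)\ge\eps M/2$, by \eqref{eq:slope}. By Lemma~\ref{lem:cost}, this has probability at most $e^{-c_\eps M\ell}$. A union bound gives the lower bound throughout $[T_*,5T_*]$.

\emph{Claim (c).} At each such time we can therefore select guards with $y=6\eps$. Apply Lemma~\ref{lem:guard} to the group that begins at $t+2\kappa+A+1$, and then Lemma~\ref{lem:vac} with $f=N^{7\eps}$. It follows that w.h.p.\ every group of $A'$ slots in $[2T_*,5T_*]$ contains at most $2N^{7\eps}$ duplications. Since $(2\kappa+A)/A'\le C_\eps\ell$, claim (c) holds throughout $[2T_*,4T_*]$.

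\emph{Upper bound in (a).} Let $s=\lfloor\eta N\rfloor$. Let $\sigma_1$ be the first time $t\ge2T_*$ with $Z_t\ge z(-3\eps)$, and let $\sigma_{k+1}$ be the first such time $t\ge\sigma_k+s$. Call $(\sigma_k,\sigma_k+s]$ an \emph{epoch}. At most $C_\eps\ell^2$ epochs have $\sigma_k\le4T_*$.

At each of these stopping times, (b) allows us to select guards with $y=-2\eps$. Apart from its first $2\kappa+A$ slots, the epoch is covered by at most $2N/A$ groups $J$. By Lemma~\ref{lem:guard} and Markov's inequality, $\sum_JU_J\le N/A$ except with probability $2N^{-\eps}$. Together with (c), this shows that the epoch contains $o(M)$ duplications. By \eqref{eq:kill} and independence, it contains at least $c_\eps Z_{\sigma_k}$ terminations, except with probability $e^{-c_\eps M}$.

So w.h.p.\ every such epoch multiplies the population by at most $1-c_\eps/2$, and during an epoch the population exceeds its starting value by at most $o(M)$. An unbroken run of epochs that starts at $2T_*$ therefore ends within $C_\eps N\ell$ slots, which is before $3T_*$. By (c), every other run starts with at most $z(-3\eps)+N^{8\eps}$ RWs. Hence $Z_t\le z(-3\eps)+o(M)\le z(-4\eps)$ on $[3T_*,4T_*]$.
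\end{proof}

\section{A Route to Extinction}\label{app:route}

We now match Lemma~\ref{lem:cost} by constructing an event that forces extinction. For small thresholds, the last RWs must reach the Pac-Man without causing many duplications. The next lemma provides their route.

\begin{lemma}[Layers]\label{lem:layer}
There are sets $\{1\}=L_0\subset L_1\subset\dots\subset L_{k_*}$ with $k_*\le C\ell$, and an integer $j_*\le C\ln\ell$, such that $|\cV\setminus L_{k_*}|\le N/\ell^4$ and $|L_{k_*-j_*}|\le N/\ell^3$, where $L_k=\emptyset$ for $k<0$. Moreover, an RW started in $L_{k_*}\setminus\{1\}$ \emph{descends} with probability at least $N^{-C}$. This means that it always steps from $L_k\setminus L_{k-1}$ into $L_{k-1}$, and is terminated on reaching node $1$.
\end{lemma}
\begin{proof}
For the current set $L$, let $n(a)$ count the nodes $u\notin L$ with $P(u,L)\ge a$. The spectral gap gives
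\[
\int_0^1n(a)\,da=\sum_{u\notin L}P(u,L)\ge\gamma|L|(N-|L|)/N .
\]
If $|L|\le N/2$, then some $a\in(0,1]$ has $n(a)\ge\gamma|L|/(4\sqrt a)$. Add those nodes. The set grows by a factor $\phi\ge1+\gamma/(4\sqrt a)$, which implies $a\ge\phi^{-C}$.

If $|L|>N/2$, then $n(\gamma/4)\ge\gamma(N-|L|)/4$. Add those nodes, with $a=\gamma/4$. Stop when at most $N/\ell^4$ nodes remain outside, which takes at most $C\ln\ell$ steps of this second kind.

Each step of the first kind multiplies the size by at least $1+\gamma/4$. This gives the bounds on $k_*$ and $j_*$. The product of the factors $\phi$ is at most $N$, so the product of all the values $a$ is at least $N^{-C}$. A descending RW uses each layer at most once, and the final termination costs a factor $\zeta$.
\end{proof}

\begin{lemma}\label{lem:route}
From any state with $Z_0\le N\ell^2$, we have $\Pr(\tau\le6T_*)\ge e^{-\Phi-C\eps M\ell}$.
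\end{lemma}
\begin{proof}
\emph{Step 1: small populations.} Since $P^\kappa(u,1)\ge1/(2N)$, some path of $\kappa$ steps from $u$ to node $1$ has probability at least $N^{-\kappa}/2$. Cut it at its first visit to node $1$. Lemma~\ref{lem:convoy} then applies with $d=\kappa$ and $\lambda\le C\ell^3$. So convoys remove any $2z_-$ RWs, together with their descendants, with probability at least $e^{-CM}$.

If the population falls below $z_-$ by time $5T_*$ with probability at least $1/4$, we are done. Otherwise, (a)--(c) of Lemma~\ref{lem:plat} hold at $t_1=3T_*$ with probability at least $2/3$. Call this event $\cE_0$. It is determined by time $t_2=t_1+2\kappa+A$.

\emph{Step 2: the schedule.} Let $m$ be the largest integer with $m\eps\le b-3\eps$, and put $g_i=\lfloor z(i\eps)\rfloor$. At time $t_1$, select and number $g_6$ guards if possible; on $\cE_0$ it is possible. Starting at $t_2$, run consecutive stages $i=7,\dots,m$ of lengths
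\[
r_i=\lceil N^{1-(i+2)\eps}\rceil\ge AN^\eps .
\]
They end at a time $t_3=t_1+o(N)$. Guards $1,\dots,g_i$ are \emph{on duty} through stage $i$, where stage $6$ is understood to end at $t_2$.

Cover stage $i$ by groups of $A'$ slots that begin in it, and apply Lemma~\ref{lem:guard} with guards $1,\dots,g_i$. Add the group $(t_3,t_3+A']$, with guards $1,\dots,g_m$. Then
\[
\E\Big[\sum_J(|S|+U_J)\Big]\le\sum_{i=7}^m\Big(\frac{r_i}{A'}+2\Big)\big(|S|+N^{(i+1)\eps}\big)\le\frac{C_\eps N^{1-\eps}}A=o(z_-).
\]
By \eqref{eq:mix}, the expected number of guards $1,\dots,g_m$ whose free position at $t_3$ is outside $L_{k_*}\setminus\{1\}$ is at most $CM/\ell^4=o(z_-)$. Let $\cE$ be the event that $\cE_0$ holds and that both of these counts are at most $z_-$. Then $\Pr(\cE)\ge1/2$.

The event $\cE$ depends only on the history up to $t_2$ and on each guard's free trajectory up to the end of its duty. Condition on this information, and suppose that $\cE$ holds. Whatever else happens, at most $z_-$ RWs are born in $(t_2,t_3+A']$. The unrevealed parts of the trajectories are independent fresh chains.

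\emph{Step 3: the fall.} At time $t_2$ there are at most $z(-4\eps)-g_6+N^{8\eps}\le C\eps M$ active RWs that are not guards. Require each of them to be terminated within $\kappa$ slots. For each $i$, require guards $g_i+1,\dots,g_{i-1}$ to be terminated by the end of stage $i$. By \eqref{eq:kill}, these requirements are all met with probability at least
\begin{equation}\label{eq:fall}
\exp\Big(-\ell\sum_{i=7}^m(g_{i-1}-g_i)\,i\eps-C\eps M\ell\Big).
\end{equation}
At time $t_3$ there then remain at most $g_m$ guards and at most $z_-$ other RWs.

\emph{Step 4: the last guards.} We claim that extinction follows, by time $6T_*$, with conditional probability at least
\begin{equation}\label{eq:last}
\exp(-\ell\,m\eps\,g_m-C\eps M\ell).
\end{equation}

Suppose first that $A\ge\ell^2$, so that $A'\ge2\kappa$. Require each remaining guard to be terminated by time $t_3+A'$. By \eqref{eq:kill}, this has probability at least $c_\eps N^{-b}$ per guard, and $b\le m\eps+4\eps$. At most $z_-$ RWs are then left, and Step~1 gives \eqref{eq:last}.

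Suppose now that $A<\ell^2$. Then $M>N/\ell$ and $b=1-o(1)$, so $g_m\le C\eps M$ by \eqref{eq:slope}. Prescribe that the guards in $L_{k_*}\setminus\{1\}$, and all their descendants born after $t_3$, descend as in Lemma~\ref{lem:layer}. The other RWs, at most $2z_-$ in number, follow the convoy prescription of Step~1.

If all obey, the descending RWs lie in $L_{k_*-j}$ at time $t_3+j$. So at most $k_*N/\ell^3=o(M)$ of them are born after time $t_3+j_*$. If $A'\ge j_*$, at most $z_-$ are born in $(t_3,t_3+j_*]$. If $A'<j_*$, then $A<j_*/\eta$, and the number born in that interval is at most $Nj_*\le Mj_*^2/(\eta\ell)=o(M)$. In both cases at most $C\eps M$ RWs have to descend. By (F2), all obey with probability at least $N^{-C\eps M}e^{-CM}$, which implies \eqref{eq:last}.

\emph{Step 5: the total.} Summation by parts, the monotonicity of $z(\cdot)$, and \eqref{eq:Phi} give
\[
\sum_{i=7}^m(g_{i-1}-g_i)\,i\eps+m\eps\,g_m=7\eps g_6+\eps\sum_{i=7}^{m-1}g_i\le C\eps M+\frac\Phi\ell .
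\]
Multiplying $\Pr(\cE)$, \eqref{eq:fall} and \eqref{eq:last} proves the lemma.
\end{proof}

\section{Proofs of Theorems~\ref{thm:pop} and~\ref{thm:life}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:life}}
\emph{Lower bound.} Let $\tau'$ be the first time after $N/\ell$ with $Z_t<z_-$. With high probability, the conclusions of Lemmas~\ref{lem:ceil} and~\ref{lem:wave} hold, and the event of Lemma~\ref{lem:rec} fails for every $t_0\le e^{2\Phi}$ and every admissible $y=i\eps$. Work on this event. In particular, $\tau\ge\tau'$.

Suppose that $\tau'=t\le e^{\Phi}$. Since $s_4=o(N/\ell)$, the population is at least $z_-$ on $[t-s_4,t)$. For each $i$ it must therefore exceed $z(i\eps)$ somewhere in $[t-s_i,t)$. Hence
\[
\sum_iD_i(t)\ge x\triangleq\sum_i\big(z(i\eps)-z_-\big),\qquad
\eps x\ge\int_{4\eps}^{b-\eps}z(y)\,dy-z_-\ge\frac\Phi\ell-C\eps M .
\]
By Lemma~\ref{lem:cost}, this has probability at most $e^{-\Phi+C\eps M\ell}$ for each $t$. Summing over $t$ and increasing $C$, we obtain
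\begin{equation}\label{eq:low}
\tau\ge\tau'>e^{\Phi-C\eps M\ell}\quad\text{w.h.p.}
\end{equation}

\emph{Upper bound.} Let $p_*=e^{-\Phi-C\eps M\ell}$ be the bound of Lemma~\ref{lem:route}. Consider $\lceil\ell/p_*\rceil$ consecutive intervals of length $6T_*$. For small $\eps$ they end before $e^{2\Phi}$. By Lemma~\ref{lem:ceil}, w.h.p.\ each of them begins with at most $N\ell^2$ RWs. By the Markov property, the probability that this holds and that the population survives all the intervals is at most $(1-p_*)^{\ell/p_*}\le1/N$. So w.h.p.\ $\ln\tau\le\Phi+C\eps M\ell$, after increasing $C$.

Since $\Phi\ge cM\ell$ and $\eps$ is arbitrarily small, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:pop}}
For (ii), choose $\eps$ so small that $t_N+2T_*\le e^{\Phi-C\eps M\ell}$. By Lemma~\ref{lem:ceil}, w.h.p.\ there are at most $N\ell^2$ RWs at time $t_N-3T_*>N/\ell$. Apply Lemma~\ref{lem:plat} from that time. By \eqref{eq:low}, its first alternative has probability $o(1)$. So by \eqref{eq:slope}, w.h.p.\ $|Z_{t_N}-\zs|\le10\eps M/\gamma$. Since $\zs\ge cM$, this proves (ii).

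The lower bound in (i) follows from (ii) and Lemma~\ref{lem:wave}. By Theorem~\ref{thm:life}, w.h.p.\ $\tau\le e^{2\Phi}$. Lemma~\ref{lem:ceil} then bounds $Z_t$ at all times, which gives the upper bound. \qed

\section{Proofs of Proposition~\ref{pro:persist} and Corollary~\ref{cor:phase}}\label{app:phase}

\subsection{Proof of Proposition~\ref{pro:persist}}
Call an RW \emph{long at $t$} if it is active and in $\Gamma$ at time $t$, and it visits at least $R$ distinct nodes of $\Gamma$ after slot $t+A$ while still active. Consider three events.
\begin{enumerate}
\item[(a)] No initial RW is long at $0$. This has probability at most $(1-p_0)^{z_0}$.
\item[(b)] At some $t\in[1,T]$, at least $R/(2A)$ active RWs are in $\Gamma$ and none is long at $t$. Free trajectories are independent given the state, so this has probability at most $Te^{-p_0R/(2A)}$.
\item[(c)] Among the first $NT$ opportunities in $\Gamma$, some $\lceil R/2\rceil$ consecutive ones produce no RW that is long at its birth. Expose opportunities and trajectories in order, as in (F2). Each opportunity produces such an RW with conditional probability at least $p_0q$, so this event has probability at most $NTe^{-p_0qR/2}$.
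\end{enumerate}

Suppose that $\tau\le T$ and that none of these events occurs. Since (a) fails, there is a last time $t$ at which some RW is long, and $t+A<\tau$. Since (b) fails, fewer than $R/(2A)$ RWs are in $\Gamma$ at each time in $(t,t+A]$. Hence fewer than $R/2$ nodes of $\Gamma$ are visited in that interval.

The RW that is long at $t$ therefore visits more than $R/2$ nodes of $\Gamma$ that had no visitor in $(t,t+A]$. Each of them is stale at its next visit, which gives an opportunity after time $t$. Since (c) fails, some RW is long at a time later than $t$. This is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:phase}}
Lemma~\ref{lem:avoid}, the estimate \eqref{eq:mix} and the bound on $|S|$ do not involve $A$, so they apply here.

For (i), fix a small $\eta>0$, define $S$ by \eqref{eq:S}, and put $\Gamma=\cV\setminus S$. The initial RWs lie in $\Gamma$ w.h.p. A chain started in $\Gamma$ visits node $1$ within $s=\lfloor\eta N\rfloor$ steps with probability at most $3\eta$. By Lemma~\ref{lem:avoid}, it visits at most $\alpha N$ distinct nodes in these steps with probability at most
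\[
\binom N{\lfloor\alpha N\rfloor}\sqrt N\,e^{-\gamma s(1-\alpha)/2},
\]
which is $o(1)$ for a small enough constant $\alpha=\alpha(\eta,\gamma)>0$. Since $A+|S|=o(N)$, Proposition~\ref{pro:persist} applies with $R=\alpha N/2$ and $p_0=1-4\eta$. As $N/A=\omega(\ln N)$, it gives $\Pr(\tau\le N^k)\le4\eta+o(1)$. Now let $\eta\to0$.

For (ii), Lemma~\ref{lem:avoid} shows that some initial RW survives $s$ slots with probability at most $z_0e^{-\gamma\zeta s/(2N)}$. No duplication occurs in the first $A$ slots. Taking $s=A$ gives the first claim. Taking $s=\lfloor xN\rfloor$ for a large fixed $x$ then gives the second. \qed

\end{document}
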